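# Exact and Approximate Extension of Incentive Compatible Mechanisms from Discrete Type Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Dominant strategy incentive compatible (DSIC) mechanisms are often computed on finitely many types and then needed on a continuum. Lundy and Fu (2020) gave a DSIC rule with no DSIC extension to the convex hull of its types, and asked which rules extend. We show that this question is undecidable, even for two additive agents and a fixed number of items that must all be allocated. The given rule is deterministic, and the extension may be randomized.

In contrast, approximate extension is always possible with randomization. Fix any bounded feasible set and compact convex type spaces. Every individually rational DSIC mechanism on a $\delta$-net has a local average within $O(\delta^c)$ of an exactly DSIC, individually rational mechanism on the whole space, where $c>0$ depends on the setting. Discrete optima therefore converge polynomially to the continuous optimum, for priors with Lipschitz densities and Lipschitz objectives that are concave in allocations and payments. No exponent works in all settings: with $n$ agents, $c\le 2/n$ can be forced.

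## 1 Introduction

When no simple mechanism is known to be optimal, a designer can search for one by mathematical programming (Conitzer and Sandholm 2002). The program imposes incentive constraints on a finite set $T$ of type profiles. Actual types rarely lie in $T$. Rounding them does not preserve dominant strategies, since an agent's best report in $T$ may depend on what the others report.

The ideal repair is an *extension*: a DSIC mechanism on $\operatorname{Conv}(T)$ that agrees with the computed one on $T$. Extensions exist for single-dimensional types (Dobzinski, Fu and Kleinberg 2015) and for downward closed feasible sets (Lundy and Fu 2020). Lundy and Fu also built a rule with no extension. They advised caution about discretization in multi-dimensional settings that are not downward closed, such as scheduling, matching and facility location.

**Questions we study.** Their example leaves two questions. First, which rules extend? Lundy and Fu ask for a strengthening of cyclic monotonicity that guarantees an extension, and for a succinct condition that is necessary for one. Second, how much does the failure matter? A designer would accept a slightly different mechanism, provided it is exactly DSIC and performs almost as well.

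**Our Results.** No decidable condition is both necessary and sufficient for extensibility (Theorem 2). This holds for two additive agents who must share a fixed number of items, which is also the setting of scheduling on two unrelated machines. The allocation table and all types but one can be fixed in advance. If items could be discarded, every such rule would extend.

The second question has a positive answer for every bounded feasible set and all compact convex type spaces. Any mechanism that is truthful up to an error $\varepsilon$ has a local average within $O(\varepsilon^c)$ of an exactly DSIC randomized mechanism with polynomial expected allocations (Theorem 1). For Lipschitz densities and concave Lipschitz objectives, optimizing on a $\delta$-net therefore loses only $O(\delta^c)$ (Theorem 3). The constants depend on the setting, and our proof does not make them explicit.

Some such dependence is unavoidable. In a setting with $n$ agents and two-dimensional types, a grid with $2^n$ points per coordinate still overestimates the optimum of a bounded objective by an absolute constant, and the exponent is at most $2/n$ (Theorem 4).

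### 1.1 Related Works

Implementability is equivalent to cyclic monotonicity (Rochet 1987). For one agent, extensions always exist, and Hart and Nisan (2026) identify the extreme ones. Our Lemma 3 borrows from Lundy and Fu the idea of locking payments through indifferences.

For Bayesian incentive compatibility, transformations from approximate to exact truthfulness are well developed. See Daskalakis and Weinberg (2012) and, for general outcome spaces with finitely many types, Cai et al. (2021). For dominant strategies, Gonczarowski and Weinberg (2018) learn approximately truthful mechanisms in weakly downward closed settings. Wang, Jiang and Parkes (2024) obtain exactly truthful auctions by adjusting menu prices on a grid. Yin (2026) proves grid convergence rates for Bayesian auctions with uniform values. We know of no earlier convergence rate for DSIC mechanisms under arbitrary feasibility constraints.

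Emptiness of probabilistic automata is undecidable (Nasu and Honda 1969), and we use the form due to Rote (2024). Madani, Hanks and Condon (2003) transferred this undecidability to planning under partial observation, where value functions are convex (Smallwood and Sondik 1973). Our reduction embeds such a value function in an agent's utility.

Theorem 1 rests on the division theory for linear differential systems due to Ehrenpreis, Malgrange, Palamodov and Hörmander (see Hörmander 1990). Mixing in a strictly truthful mechanism to absorb small violations is a known device (Nissim, Smorodinsky and Tennenholtz 2012; Fiat et al. 2013). Wang, Xu and Zhang (2026) smooth truthful mechanisms and use the resulting differential identities to prove scheduling lower bounds.

## 2 Preliminaries

There are $n$ agents. Agent $i$ has a type $t_i\in\mathbb R_+^m$ and value $\langle t_i,x_i\rangle$ for an allocation $x_i\in\mathbb R_+^m$. The feasible set $\mathscr F\subseteq\mathbb R_+^{mn}$ is nonempty and bounded. We write $X=\operatorname{Conv}(\mathscr F)$ for the set of means of feasible lotteries.

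**Mechanisms.** A mechanism on a product of type spaces has an allocation rule $x$ and nonnegative payments $p$. Rules may be randomized, and $x(t)\in X$ denotes the expected allocation. Write $u_i(t)=\langle t_i,x_i(t)\rangle-p_i(t)$. The mechanism is *DSIC* if, for all $i$, $t$ and $t_i'$,

$$u_i(t)\ge\langle t_i,x_i(t_i',t_{-i})\rangle-p_i(t_i',t_{-i}).$$

It is *individually rational* (IR) if $u_i(t)\ge0$ for all $i$ and $t$. It is *$\varepsilon$-truthful* if both inequalities hold up to an additive $\varepsilon$. An allocation rule is DSIC if some payments make it so. Whenever we average over types, mechanisms are assumed measurable.

Under DSIC, $u_i$ is convex in $t_i$ with subgradient $x_i$. Adding two incentive constraints gives *weak monotonicity*:

$$\langle t_i-t_i',\,x_i(t)-x_i(t_i',t_{-i})\rangle\ge0.$$

**Extensions.** An *extension* of an allocation rule on a finite product $T$ is an allocation rule on $\operatorname{Conv}(T)$ with the same outcome distribution at each profile of $T$.

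**Local averages.** Let $K=\prod_iK_i$ with each $K_i\subset\mathbb R_+^m$ compact and convex. Balls and densities are taken in the affine hull of $K$. Fix a random point $W$ with a smooth density supported in a closed ball in the relative interior of $K$, and put

$$t^\rho=(1-\rho)t+\rho W.$$

For $t\in K$, this is a random point of $K$ within $O(\rho)$ of $t$.

## 3 Exact and Approximate Extensions

We first state the positive result. Its proof is in the supplementary material.

**Theorem 1.** *For every $\mathscr F$, $K$ and $W$ as above there are $c\in(0,\frac12]$ and $C>0$ with the following property. Let $0<\varepsilon<1/C$ and $\rho=\varepsilon^c$. For every $\varepsilon$-truthful mechanism $(x,p)$ on $K$ there is a randomized DSIC and IR mechanism $(\tilde x,\tilde p)$ on $K$ such that*

$$|\tilde x(t)-\mathbf E\,x(t^\rho)|+|\tilde p(t)-\mathbf E\,p(t^\rho)|\le C\rho\qquad\text{for all }t\in K.$$

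*Moreover, $\tilde x$ is a polynomial map of degree at most $1/\varepsilon$.*

A DSIC and IR mechanism on a product of $\delta$-nets becomes $O(\delta)$-truthful on $K$ when reports are rounded, so the theorem applies to it. If we insist on exact agreement with the discrete rule, the situation is very different.

**Theorem 2.** *There is a fixed $m$ for which the following problem is undecidable. Two additive agents share $m$ items, each of which must go to one of them. Given finite sets $T_1,T_2$ of rational types and a deterministic DSIC allocation rule on $T_1\times T_2$, decide whether it has a possibly randomized DSIC extension. This remains true when the allocation table and all types except one type of agent 1 are fixed.*

We reduce from the following result. For a word $w=w_1\cdots w_r$, write $M_w=M_{w_1}\cdots M_{w_r}$.

**Fact 1** (Rote 2024, Theorem 1(d)). *There are fixed rational stochastic $28\times28$ matrices $M_1,M_2$ with the following property. Let $f$ be the first unit column vector and $\lambda=1/28$. Given a rational probability row vector $\pi$, it is undecidable whether*

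$$\pi M_wf\le\lambda\quad\text{for all }w\in\{1,2\}^*.\tag{$*$}$$

We may assume $\pi f\le\lambda$, since otherwise the empty word refutes $(*)$.

In the reduction, agent 1's type encodes a distribution over the automaton's states. Agent 2's incentive constraints force agent 1's utility not to increase when the automaton reads a letter.

### 3.1 The construction

For now we allow negative values and fractional allocations. Both are removed in Section 3.3. An allocation is described by agent 1's share $x$, and agent 2 receives $\mathbf 1-x$.

**States.** Consider the directed graph on $\{0,1,2,3\}$ with edges

$$(0,1),\quad(0,2),\quad(1,3),\quad(2,3),\quad(3,0).$$

Two distinct edges share at most one endpoint. Attach to each edge $e$ a matrix $M_e$: the first two edges carry $M_1$ and $M_2$, and the others carry the identity.

A *state* is a vector $z=(z_0,z_1,z_2,z_3)\in\mathbb R^{112}$ with four blocks of length 28. Let $\mu_j(z)$ be the sum of block $j$, and let $\mu=\sum_j\mu_j$. Write $[v]_j$ for the state with $v$ in block $j$ and zeros elsewhere.

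For an edge $e=(j,l)$ and the $q$-th unit row vector $\mathbf e_q$, put

$$c_{e,q}=[\mathbf e_q]_j-[\mathbf e_qM_e]_l.$$

Then $\mu(c_{e,q})=0$. Moving in direction $-c_{e,q}$ sends mass along $e$.

A *gate* is a pair $\gamma=(e,i)$ with $i$ an endpoint of $e=(j,l)$. Its value is the linear form

$$\alpha_\gamma=\mu_i-2D_e,\qquad D_e=\mu-\mu_j-\mu_l.$$

We identify $\alpha_\gamma$ with its coefficient vector, whose entries lie in $\{1,0,-2\}$. A *pattern* is a vector $\sigma\in\{0,1\}^{10}$ indexed by the gates. The pattern $\sigma(z)$ has $\sigma_\gamma=1$ exactly when $\alpha_\gamma(z)>0$. All probability vectors $v$ give the same pattern $\sigma^0=\sigma([v]_0)$, and $\sigma^0$ is zero on at least one gate of every edge.

**Items and allocations.** There are 112 main items, 10 gate items and one switch item. Agent 1's types have the form

$$\operatorname{val}(z,s)=\big(z,\ (\alpha_\gamma(z))_\gamma,\ s\big).$$

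This map is linear and injective, so we call such a type $(z,s)$.

For a pattern $\sigma$ and an *option* $(y,\xi)\in[0,2]^{112}\times[0,1]$, define

$$R(\sigma)=(\mathbf 1,\ \sigma,\ 1),$$

$$S(\sigma,y,\xi)=\Big(\tfrac12\mathbf 1+\tfrac18y-\tfrac1{80}\sum_\gamma(1-\sigma_\gamma)\alpha_\gamma,\quad\sigma+\tfrac1{80}(\mathbf 1-\sigma),\quad\xi\Big).$$

Both lie in $[0,1]^{123}$. In the value of $S$, the two terms with coefficient $1/80$ cancel, so

$$\begin{aligned}
\langle\operatorname{val}(z,s),R(\sigma)\rangle&=\mu(z)+\textstyle\sum_\gamma\sigma_\gamma\alpha_\gamma(z)+s,\\
\langle\operatorname{val}(z,s),S(\sigma,y,\xi)\rangle&=\tfrac12\mu(z)+\textstyle\sum_\gamma\sigma_\gamma\alpha_\gamma(z)+\tfrac18\langle y,z\rangle+s\xi.
\end{aligned}\tag{1}$$

The set $T_2$ consists of the zero type and the types

$$b_{e,q}=\operatorname{val}(c_{e,q},0)+80\cdot(\text{indicator of the two gate items of }e).$$

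By (1),

$$\langle b_{e,q},S(\sigma,y,\xi)-R(\sigma)\rangle=\tfrac18\langle y,c_{e,q}\rangle+\#\{\text{gates }\gamma\text{ of }e:\sigma_\gamma=0\}.\tag{2}$$

Since $\langle y,c_{e,q}\rangle\ge-2$, this quantity is nonnegative unless $\sigma$ equals 1 on both gates of $e$ and $\langle y,c_{e,q}\rangle<0$.

**The rule.** Let $y^f=[\mathbf 1+f]_0+[\mathbf 1]_1$ and $y^\lambda=[(1+\lambda)\mathbf 1]_0+[\mathbf 1]_1$. Choose distinct integers $s_\sigma\ge3$, one for each pattern. The table lists the types in $T_1$ and assigns each a pattern and an option.

| Type $(z,s)$ | Pattern | Option $(y,\xi)$ |
|---|---|---|
| $(0,0)$ | $\sigma^0$ | $(y^f,\frac12)$ |
| $([\pi]_0,0)$ | $\sigma^0$ | $(y^\lambda,\frac12)$ |
| $(z,3)$, for each unit vector $z$ | $\sigma(z)$ | $(0,1)$ |
| $(z,-3)$, for each unit vector $z$ | $\sigma(z)$ | $(0,0)$ |
| $(0,s_\sigma)$, for each $\sigma$ | $\sigma$ | $(0,1)$ |

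The rule $x^\pi$ gives agent 1 the allocation $S(\sigma,y,\xi)$ if agent 2 reports $0$, and $R(\sigma)$ otherwise.

Every type in $\operatorname{Conv}(T_1)$ has $z\ge0$ and $\mu(z)\le1$. The hull contains $(z,0)$ for every probability vector $z$.

**Proposition 1.** *The rule $x^\pi$ is DSIC.*

*Proof.* When agent 2 reports $0$, charge agent 1 a price of 1 for the options $(0,0)$ and $(0,1)$. Charge nothing else.

By (1), agent 1 evaluates patterns and options separately. Each listed pattern is optimal, since it includes all gates of positive value and none of negative value.

For the options, note that $\langle y,z\rangle/8\in[0,\frac14]$. If $|s|\ge3$, the listed priced option beats the other priced option and every free option with $\xi=\frac12$, because $|s|/2-1>\frac14$. If $s=0$, the free options are better. The type $(0,0)$ is indifferent among them, and $([\pi]_0,0)$ weakly prefers $y^\lambda$ to $y^f$ because $\pi f\le\lambda$.

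In every row either $y=0$ or $\sigma=\sigma^0$, so (2) is nonnegative. Agent 2 receives the complement of agent 1's share, so her nonzero types weakly prefer $R$ to $S$. Her zero type is indifferent. ∎

### 3.2 Existence of an extension when $(*)$ holds

Let $\mathcal A\subseteq[0,1]^{28}$ be the closure of $\{\lambda\mathbf 1\}\cup\{M_wf:w\in\{1,2\}^*\}$. Then $M_e\mathcal A\subseteq\mathcal A$ for every edge $e$. For a row vector $v\ge0$, put $h(v)=\max_{a\in\mathcal A}va$. The function $h$ is monotone and subadditive, and

$$0\le h(v)\le v\mathbf 1,\qquad h(vM_e)\le h(v).$$

Condition $(*)$ says exactly that $h(\pi)=\lambda$.

For $e=(j,l)$, let $\mathcal Y_e$ consist of the vectors

$$[\mathbf 1+a]_j+[\mathbf 1]_l\quad\text{and}\quad[\mathbf 1+M_ea]_j+[\mathbf 1+a]_l,\qquad a\in\mathcal A.$$

Every $y\in\mathcal Y_e$ satisfies $\langle y,c_{e,q}\rangle\ge0$ for all $q$. The union $\mathcal Y=\bigcup_e\mathcal Y_e$ is a compact subset of $[0,2]^{112}$ containing $y^f$ and $y^\lambda$.

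**Lemma 1.** *Let $z\ge0$. At most one edge $e$ has both gates positive at $z$. If $e$ is such an edge, then $\max_{y\in\mathcal Y}\langle y,z\rangle$ is attained in $\mathcal Y_e$.*

*Proof.* Suppose distinct edges $e,e'$ both qualify. Take an endpoint $i$ of $e$ that is not on $e'$, and an endpoint $i'$ of $e'$ that is not on $e$. Then $\mu_i>2\mu_{i'}$ and $\mu_{i'}>2\mu_i$, which is impossible.

Put $w_i=\mu_i+h(z_i)\le2\mu_i$. For any edge $e=(j,l)$,

$$V_e:=\max_{y\in\mathcal Y_e}\langle y,z\rangle=\mu_j+\mu_l+\max\{h(z_j),\,h(z_jM_e+z_l)\}.$$

The properties of $h$ give

$$\max\{w_j+\mu_l,\ \mu_j+w_l\}\le V_e\le w_j+w_l.\tag{3}$$

If both gates of $e$ are positive, then $2D_e<\min\{\mu_j,\mu_l\}$. Any other edge $e'$ shares at most one endpoint with $e$. Applying (3) to both edges gives

$$V_{e'}\le\max\{w_j,w_l\}+2D_e\le V_e.\qquad∎$$

**Lemma 2.** *If $(*)$ holds, then $x^\pi$ has a DSIC extension.*

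*Proof.* Offer agent 1 the options $(y,\frac12)$ with $y\in\mathcal Y$ for free, and the options $(0,0)$ and $(0,1)$ at price 1.

The table's options remain optimal in this larger menu. Only $([\pi]_0,0)$ needs a new argument. For this type, (3) gives

$$\max_{y\in\mathcal Y}\langle y,[\pi]_0\rangle\le1+h(\pi)=1+\lambda,$$

and $y^\lambda$ attains the bound.

Give each type $(z,s)\in\operatorname{Conv}(T_1)\setminus T_1$ the pattern $\sigma(z)$ and an optimal option. If that option is free and both gates of an edge $e$ are positive, choose $y\in\mathcal Y_e$, as Lemma 1 permits. Then (2) is nonnegative for all $e,q$ and all types of agent 1.

If agent 2 reports $0$, allocate $S(\sigma,y,\xi)$ and charge agent 1 the option's price. If she reports any other point of $\operatorname{Conv}(T_2)$, allocate $R(\sigma)$ and charge nothing. Agent 2 never pays.

Agent 1 is truthful by (1). Every $\theta\in\operatorname{Conv}(T_2)$ is a nonnegative combination of the $b_{e,q}$, so $\langle\theta,S-R\rangle\ge0$. Hence agent 2 is truthful too. ∎

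### 3.3 Non-existence of extensions when $(*)$ fails

Suppose $x^\pi$ has a DSIC extension. For a probability vector $z$, let $x^\theta(z)$ and $U^\theta(z)$ be agent 1's expected allocation and utility when her type is $(z,0)$ and agent 2 reports $\theta$. Put

$$\Phi(z)=\mu(z)+\sum_\gamma\max\{\alpha_\gamma(z),0\}.$$

This is the largest value that type $(z,0)$ has for any allocation.

**Lemma 3.** *For every nonzero $b\in T_2$, the function $U^b-\Phi$ is constant. Moreover, $x^b(z)$ gives agent 1 every gate item with $\alpha_\gamma(z)>0$ with probability one.*

*Proof.* Fix the report $b$. The type $(0,0)$ values nothing, so its payment $P$ is the smallest that agent 1 can obtain. The type $(0,s_\sigma)$ values only the switch item, which it and $(0,0)$ both receive. So it also pays $P$.

Thus every $R(\sigma)$ is available at the lowest price. One of these allocations gives $(z,0)$ the value $\Phi(z)$. Hence $U^b(z)=\Phi(z)-P$, and $x^b(z)$ has value $\Phi(z)$. This requires receiving every item of positive value. ∎

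**Lemma 4.** *Let $\Psi=U^0-\Phi$. For every edge $e=(j,l)$ and probability vector $v$, we have $\Psi([vM_e]_l)\le\Psi([v]_j)$.*

*Proof.* Let $z$ be a probability vector supported on blocks $j$ and $l$, with positive mass in each. Both gates of $e$ are positive at $z$. Weak monotonicity for agent 2's types $b=b_{e,q}$ and $0$ gives $\langle b,x^0(z)-x^b(z)\rangle\ge0$. By Lemma 3,

$$\langle\operatorname{val}(c_{e,q},0),\,x^0(z)-x^b(z)\rangle\ge80\sum_{\gamma\text{ of }e}\big(1-x^0_\gamma(z)\big)\ge0.\tag{4}$$

Along a segment in direction $c_{e,q}$, the function $U^\theta$ is convex and Lipschitz. Its derivative is $\langle\operatorname{val}(c_{e,q},0),x^\theta(z)\rangle$ almost everywhere. Since $\Psi$ and $U^0-U^b$ differ by a constant, (4) shows that $\Psi$ does not increase in direction $-c_{e,q}$ through such points $z$.

Start at $[v]_j$ and subtract $v_qc_{e,q}$ for $q=1,\dots,28$ in turn. The path ends at $[vM_e]_l$. Both blocks have positive mass in the interior of each nondegenerate segment, so $\Psi$ never increases. ∎

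*Proof of Theorem 2.* We first show that an extension implies $(*)$. Given a word $w$, follow the cycle $0\to a\to3\to0$ once for each of its letters $a$. The function $\Phi$ is constant on probability vectors in block 0, so Lemma 4 gives

$$U^0([\pi M_w]_0)\le U^0([\pi]_0).$$

Fix agent 2's report at $0$, and let $U^0(0)$ be the utility of the type $(0,0)$. The number $\kappa_0=\frac12+\sum_\gamma\sigma^0_\gamma\alpha_\gamma([v]_0)$ is the same for all probability vectors $v$. The type $([v]_0,0)$ may report $(0,0)$, and the type $(0,0)$ may report $([\pi]_0,0)$. By (1),

$$U^0([v]_0)\ge U^0(0)+\kappa_0+\tfrac18(1+vf),\qquad U^0(0)\ge U^0([\pi]_0)-\kappa_0-\tfrac18(1+\lambda).$$

Adding these with $v=\pi M_w$ gives $\pi M_wf\le\lambda$. Together with Lemma 2, this shows that $x^\pi$ extends if and only if $(*)$ holds.

It remains to remove the two relaxations. All entries of $x^\pi$ are multiples of $1/1120$. Split each item into 1120 copies, each worth $1/1120$ of the original to either agent. Realize each table entry deterministically by giving agent 1 the appropriate number of copies. Incentives on the hull depend only on expected fractions, and every vector of fractions is the mean of a lottery. So extensibility is unchanged.

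Finally, add a fixed constant $L$ to all item values to make them nonnegative. This changes neither implementability nor extensibility, since each agent's payment can absorb $L$ times her expected number of items.

Only one type depends on $\pi$, and the table does not. Fact 1 completes the proof. ∎

Subtracting the values from a large constant turns them into processing times. The theorem therefore also holds for scheduling on two unrelated machines (Nisan and Ronen 2001), with payments made to the machines.

**Corollary 1.** *If a rule in Theorem 2 has no DSIC extension, then it has none on some finite product $T'$ with $T\subseteq T'\subseteq\operatorname{Conv}(T)$. No computable function of the input bounds the size of the smallest such $T'$.*

*Proof.* The maps $\operatorname{Conv}(T)\to[0,1]^m$ form a compact space in the product topology. Cyclic monotonicity is a family of closed conditions, each involving finitely many profiles. This gives the first claim. For a given size, the existence of such a $T'$ is a first-order sentence over the reals, which is decidable by Tarski's theorem. A computable bound would thus contradict Theorem 2. ∎

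## 4 The Gap between Discrete and Continuous Optima

Fix a prior on $K$, possibly correlated, with a Lipschitz density. An *objective* is a function $g(t,x,p)$ on $K\times X\times\mathbb R_+^n$ that is Lipschitz and concave in $(x,p)$.

Revenue and welfare are objectives. For finite $\mathscr F$, so is the negative of the least expected makespan among lotteries with mean $x$.

A *$\delta$-discretization* consists of finite sets $T_i\subseteq K_i$ and measurable rounding maps $K_i\to T_i$ that move each type by at most $\delta$. Let $\mathrm{OPT}_K$ be the supremum of the expected objective over randomized DSIC and IR mechanisms on $K$. Let $\mathrm{OPT}_T$ be the same supremum on $T$, under the rounded prior.

**Theorem 3.** *Fix $\mathscr F$, $K$ and a prior with Lipschitz density, and let $c$ be as in Theorem 1. There is $C$ such that, for all $\delta<1/C$, all $\delta$-discretizations and all 1-Lipschitz objectives,*

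$$|\mathrm{OPT}_T-\mathrm{OPT}_K|\le C\delta^c.$$

*Moreover, every DSIC and IR mechanism on $T$ can be converted into one on $K$ whose expected objective is lower by at most $C\delta^c$.*

*Proof.* Let $(x,p)$ be $\varepsilon$-truthful on $K$, and take $(\tilde x,\tilde p)$ from Theorem 1. By the Lipschitz property and Jensen's inequality,

$$g(t,\tilde x(t),\tilde p(t))\ge\mathbf E\,g(t^\rho,x(t^\rho),p(t^\rho))-O(\rho).$$

Draw $t$ from the prior. Given $W$, the point $t^\rho$ ranges over a subset of $K$, and its density there is within $O(\rho)$ of the prior's. Both are probability densities, so their total variation distance is $O(\rho)$. Allocations and payments are bounded, so the conversion loses $O(\rho)$ in expected objective.

Rounding reports turns a DSIC and IR mechanism on $T$ into an $O(\delta)$-truthful mechanism on $K$, and changes its expected objective by $O(\delta)$. This proves the last claim, and hence $\mathrm{OPT}_K\ge\mathrm{OPT}_T-O(\delta^c)$.

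Conversely, apply the conversion with $\varepsilon=\delta$ to a DSIC and IR mechanism on $K$. The result is within $O(\rho)$ of the map $t\mapsto\mathbf E\,(x,p)(t^\rho)$, which is $O(1/\rho)$-Lipschitz. Restricting it to $T$ therefore changes its expected objective by $O(\rho+\delta/\rho)=O(\delta^c)$. ∎

This is consistent with the unbounded revenue gap of Lundy and Fu, whose prior has finite support. We next show that the rate can deteriorate with the number of agents.

**Theorem 4.** *For each $n\ge2$ there is a setting with $n$ agents, a finite $\mathscr F$, $K_i=[0,1]^2$ and the uniform prior with the following property. For every integer $\omega\ge2$, let $T$ be the grid of spacing $\delta=\omega^{-n}$. There is an $O(\omega\sqrt n)$-Lipschitz objective, linear in $x$ and with values in $[-1,1]$, for which*

$$\mathrm{OPT}_K=0\qquad\text{and}\qquad\mathrm{OPT}_T\ge\frac1{120\,\omega}.$$

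*In particular, Theorem 3 cannot hold in this setting with an exponent above $2/n$.*

*Proof.* Place items $0,\dots,n$ on a path. Item 0 always goes to agent 1. For $1\le i<n$, item $i$ goes to agent $i$ or agent $i+1$. Item $n$ goes to agent $n$ or is unsold.

Agent $i$ has values $(a_i,b_i)$ for items $i-1$ and $i$. Her allocation is $(1-y_{i-1},y_i)$, where $y_0=0$ and $y_1,\dots,y_n\in[0,1]$. Round each value down to $\{0,\delta,\dots,1-\delta\}$, and put

$$\phi=2\pi\Big(\sum_ia_i-\omega\sum_ib_i\Big),\qquad g=y_n\cos\phi.$$

*The continuous optimum.* For a DSIC mechanism on $K$, we have $\partial_{a_i}u_i=1-y_{i-1}$ and $\partial_{b_i}u_i=y_i$ as weak derivatives. Let $I_i$ denote integration against $e^{2\pi\mathrm i(a_1+\dots+a_i)}$ over $a_1,\dots,a_i\in[0,1]$. We claim that $I_iy_i=0$ almost everywhere.

For $i=1$, the function $u_1-a_1$ does not depend on $a_1$, so $I_1u_1$ is constant. For $i>1$, induction gives $I_{i-1}(1-y_{i-1})=0$. Thus $I_{i-1}u_i$ does not depend on $a_i$, and $I_iu_i=0$. In both cases, differentiating in $b_i$ proves the claim. Taking $i=n$ gives $\mathbf E\,g=0$.

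*The discrete optimum.* With $a_{n+1}=0$, set

$$y_i=\frac12+\frac{b_i-a_{i+1}}4+\frac{\omega^{i-n-1}}{60}\cos\phi\ \in[0,1].$$

For $i\ge2$, the Jacobian of agent $i$'s allocation in her own type is

$$\tfrac14I+\tfrac{2\pi}{60}\,\omega^{i-n-2}\sin\phi\cdot ww^\top,\qquad w=(1,-\omega)^\top.$$

The second term has norm at most $\frac{2\pi}{60}\cdot\frac54<\frac14$. The Jacobian is therefore symmetric and positive definite, so her allocation is the gradient of a convex function.

Agent 1 receives $(1,y_1)$. If $b_1$ increases on the grid, then $y_1$ increases by at least $\delta/4-\delta/30>0$, however $a_1$ changes. Her rule is therefore cyclically monotone on the grid.

Choose implementing payments so that each agent's least utility, given the others' reports, is zero. They are nonnegative, because a type with utility zero could make any report and has nonnegative value.

Averaging over $a_1$ on the grid gives $\cos\phi$ mean $0$ and $\cos^2\phi$ mean $\frac12$. Hence $\mathbf E\,g=1/(120\omega)$. After $g$ is scaled to be 1-Lipschitz, the gap is $\Omega_n(\omega^{-2})=\Omega_n(\delta^{2/n})$. ∎

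## 5 Conclusion and Future Work

Whether a discrete DSIC rule extends exactly cannot be decided, even for two machines. Discretization is nevertheless a sound way to design randomized mechanisms in any fixed setting, for the priors and objectives of Section 4.

Three questions remain. The first is to bound the exponent $c$ explicitly, particularly for scheduling and matching. The second is whether extensibility becomes decidable when the target is all of $\mathbb R_+^{mn}$, since our reduction uses lower-dimensional hulls. The third is whether Theorem 1 can be strengthened to give closeness in $L^1$ to the given mechanism itself, without local averaging.

## A Supplementary Material

The agents' utility gradients must jointly lie in the affine hull of the feasible set. This is a linear system of differential equations, and an $\varepsilon$-truthful mechanism solves it approximately. We first show that approximate solutions are close to exact polynomial ones. We then restore the inequality constraints by mixing.

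Below, $C$ denotes constants that depend only on the fixed data and may change from line to line. We use two published results.

**Fact 2** (Hörmander 1990, Theorem 7.6.11). *For each matrix $Q$ of polynomials on $\mathbb C^k$ there is $N$ with the following property. Let $\varphi$ be plurisubharmonic, with $|\varphi(z)-\varphi(z')|$ bounded over $|z-z'|<1$. There is $C$ such that for every entire vector $v_0$ there is an entire vector $v$ with $Qv=Qv_0$ and*

$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-N}\le C\int|Qv_0|^2e^{-\varphi}.$$

**Fact 3** (Markov's inequality; Wilhelmsen 1974). *If $K\subset\mathbb R^d$ is compact and convex with nonempty interior, then every polynomial $q$ of degree at most $D$ satisfies $\max_K|\nabla q|\le C_KD^2\max_K|q|$.*

### A.1 Approximate solutions are close to polynomial solutions

**Lemma 5.** *Let $Q$ be a matrix of linear forms on $\mathbb C^k$, and let $\|\cdot\|$ be a complex norm. There are $C,N_1$ with the following property. Suppose $F$ is homogeneous of degree $D\ge1$, equals $Qv_0$ for a polynomial vector $v_0$, and satisfies $|F(z)|\le\|z\|^D$. Then $F=Qv$ for a homogeneous polynomial vector $v$ with $|v(z)|\le CD^{N_1}\|z\|^{D-1}$.*

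*Proof.* Apply Fact 2 with $\varphi=2\|z\|$, which is convex and Lipschitz. By Stirling's formula,

$$\int|F|^2e^{-\varphi}\le C\int_0^\infty s^{2D+2k-1}e^{-2s}\,ds\le CD^{2k}(D/e)^{2D}.$$

Let $v$ be the resulting entire solution. The sub-mean value inequality on Euclidean unit balls gives $|v(z)|\le CD^{N+k+D}$ whenever $\|z\|=D$.

The homogeneous part of $v$ of degree $D-1$ is the average of $e^{-\mathrm i(D-1)\vartheta}v(e^{\mathrm i\vartheta}z)$ over $\vartheta$, so it obeys the same bound. It also solves $Qv=F$, since $Q$ is linear. Homogeneity gives the claim with $N_1=N+k+1$. ∎

**Lemma 6.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $B\subset\mathbb R^d$ be bounded. Let $P$ be a real matrix of linear forms with $n$ columns. There are $C,N\ge1$ such that the following holds for $0<\eta<1/C$.*

*Suppose $u:\mathbb R^d\to\mathbb R^n$ is supported in $B$, $\|u\|_{C^3}\le1$, and $|P(\partial)u|\le\beta$ at all points within $\eta$ of $K$. Then there is a polynomial vector $q$ of degree at most $\eta^{-N}$ with*

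$$P(\partial)q=0,\qquad\|u-q\|_{C^2(K)}\le C(\eta+\eta^{-N}\beta).$$

*Proof.* Translate so that $0\in K$, and let $r=\max_K|t|$. Put $s=\eta^2$ and $D=\lceil s^{-d-5}\rceil$, so that $r^2/D\le s^2/2$ for small $\eta$. Dot products below are bilinear.

Let $G$ be the centered Gaussian density with covariance $s^2I$, and let $u^G=G*u$. Then $\|u-u^G\|_{C^2}\le Cs$.

*A first polynomial.* Define

$$q_0(t)=\big[(1+t\cdot\partial/D)^Du^G\big](0).$$

For real $a$, the function $(1+\mathrm ia/D)^D-e^{\mathrm ia}$ and its first two derivatives are bounded by $C(1+a^2)e^{a^2/2D}/D$. For the function itself, this follows by telescoping the difference of $D$-th powers, using $|1+\mathrm ia/D-e^{\mathrm ia/D}|\le a^2/2D^2$. The derivatives are similar, with an additional error of at most $(1+2|a|)e^{a^2/2D}/D$ from the change of exponent.

The Fourier transform of $u$ is bounded. Fourier inversion with $a=\xi\cdot t$ therefore gives

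$$\|q_0-u^G\|_{C^2(K)}\le\frac CD\int(1+|\xi|)^4e^{-s^2|\xi|^2/4}\,d\xi\le Cs.$$

*Duality.* Let $\mathcal S$ be the space of polynomial solutions of degree at most $D$. Let $\Delta$ be the distance from $q_0$ to $\mathcal S$ in the supremum norm on $K$. By the Hahn–Banach theorem, $\Delta=\int q_0\cdot d\nu$ for an $\mathbb R^n$-valued measure $\nu$ on $K$ that annihilates $\mathcal S$ and has total variation at most 1. Put

$$F_j(\zeta)=\int(\zeta\cdot t)^j\,d\nu(t),\qquad F(\tau,\zeta)=\int(\tau+\zeta\cdot t)^D\,d\nu(t)=\sum_j\binom Dj\tau^{D-j}F_j(\zeta).$$

On homogeneous polynomial vectors of degree $j$, the pairing $(F_j,q)\mapsto F_j(\partial)\cdot q$ is an inner product. Under it, the adjoint of $P(\partial)$ is multiplication by $P^\top$. For a homogeneous solution $q$ of degree $j\le D$,

$$F_j(\partial)\cdot q=j!\int q\cdot d\nu=0.$$

So $F_j$ is orthogonal to the kernel of $P(\partial)$, and hence equals $P^\top$ times a polynomial vector. The same is then true of $F$.

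Since $K$ has nonempty interior, $\|(\tau,\zeta)\|=\max_{t\in K}|\tau+\zeta\cdot t|$ is a norm on $\mathbb C^{d+1}$. We have $|F|\le\|\cdot\|^D$, so Lemma 5 gives $F=P^\top v$ with $|v|\le CD^{N_1}\|\cdot\|^{D-1}$. Therefore

$$\Delta=\big[F(1,\partial/D)\cdot u^G\big](0)=\frac1D\int\psi(y)\cdot(P(\partial)u)(y)\,dy,\tag{5}$$

where

$$\psi(y)=(2\pi)^{-d}\int v(1,\zeta/D)\,e^{s^2\zeta\cdot\zeta/2-\zeta\cdot y}\,d\xi,\qquad\zeta=\mathrm i\xi.$$

*Localization.* Shift the contour to $\zeta=\omega+\mathrm i\xi$ with $\omega\in\mathbb R^d$. We have $\|(1,\zeta/D)\|\ge1$ because $0\in K$. Using $|1+a|^2\le\exp(2\operatorname{Re}a+|a|^2)$, we get

$$|v(1,\zeta/D)|\le CD^{N_1}\exp\Big(\max_{t\in K}\omega\cdot t+\tfrac14s^2(|\omega|^2+|\xi|^2)\Big).$$

Integrating over $\xi$ gives

$$|\psi(y)|\le CD^{N_1}s^{-d}\exp\Big(\max_{t\in K}\omega\cdot(t-y)+\tfrac34s^2|\omega|^2\Big).$$

If $y$ is within $\eta$ of $K$, take $\omega=0$. Otherwise take $\omega$ of length $1/s$, pointing to $y$ from its nearest point in $K$. The exponent is then at most $1-1/\eta$. Since $P(\partial)u$ is bounded and has bounded support, (5) yields

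$$\Delta\le CD^{N_1}s^{-d}\big(\beta+e^{-1/\eta}\big).$$

Let $q\in\mathcal S$ attain the distance. Applying Fact 3 twice gives $\|q_0-q\|_{C^2(K)}\le CD^4\Delta$. Both $D$ and $1/s$ are polynomial in $1/\eta$, and $e^{-1/\eta}$ is smaller than any fixed power of $\eta$ for small $\eta$. The lemma follows. ∎

### A.2 Proof of Theorem 1

If $K$ is a point, there is nothing to prove beyond lowering payments by at most $\varepsilon$. So assume it is not.

Let $E_i$ be the direction space of the affine hull of $K_i$, and let $E=\prod_iE_i$. Write $x^E$ for the orthogonal projection of $x$ onto $E$. Functions of types are defined on the affine hull of $K$, and

$$\mathcal Du=(\nabla_1u_1,\dots,\nabla_nu_n)\in E$$

collects each agent's gradient in her own type.

Choose $x^\circ$ in the relative interior of $X$. Until Step 4, subtract $x^\circ$ from all allocations and $\langle t_i,x_i^\circ\rangle$ from $u_i$. Payments and incentives are unchanged, and $X$ now contains a ball about $0$ in its span $L$.

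Let $\Pi$ be the orthogonal projection of $E$ onto $L^E=\{x^E:x\in L\}$. Fix a linear map $J:L^E\to L$ with $(Jw)^E=w$. We apply Lemma 6 to the system

$$P(\partial)u=(I-\Pi)\mathcal Du,$$

with $B$ a fixed ball large enough for Step 1. Let $N$ be the resulting constant, and set $c=1/(15N+15)$. Then $\ell:=\varepsilon^{1/3}=\rho^{5N+5}$. We take $\varepsilon$ small throughout.

**Step 1: smoothing.** The functions $x$, $p$ and $u$ are uniformly bounded, since payments are nonnegative and utilities are at least $-\varepsilon$ before the shift. Extend $x$ and $u$ by zero outside $K$, and put

$$\bar x(t)=\mathbf E\,x(t^\rho),\qquad\bar u(t)=\frac{\mathbf E\,u(t^\rho)}{1-\rho}.$$

These functions are smooth and supported in a fixed ball. Their derivatives of order $j\le3$ are bounded by $C\rho^{-j}$.

Choose $r_0>0$ such that $K$ contains the $r_0$-neighborhood of the support of $W$. By convexity, $t^\rho\in K$ whenever $t$ is within $r_0\rho$ of $K$.

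For $h\in E_i$ with $t,t+h\in K$, $\varepsilon$-truthfulness gives $u_i(t+h)\ge u_i(t)+\langle h,x_i(t)\rangle-\varepsilon$. Apply this at $t^\rho$ with displacement $(1-\rho)h$, and average. For $t$ within $r_0\rho/2$ of $K$ and $|h|=\ell$, we obtain

$$\bar u_i(t+h)\ge\bar u_i(t)+\langle h,\bar x_i(t)\rangle-2\varepsilon.$$

Use this for $h$ and $-h$, and expand by Taylor's theorem. For all such $t$ and all unit vectors $e\in E_i$,

$$|\mathcal D\bar u-\bar x^E|\le C\rho^{-3}\ell,\qquad\partial_e^2\bar u_i\ge-C\rho^{-3}\ell.\tag{6}$$

**Step 2: solving the equations exactly.** Since $\bar x^E\in L^E$, (6) gives $|P(\partial)\bar u|\le C\rho^{-3}\ell$ near $K$. Apply Lemma 6 to $\rho^3\bar u/C$ with $\eta=\rho^5$, and scale back. This gives a polynomial vector $q$ of degree at most $\rho^{-5N}$ with

$$\mathcal Dq\in L^E\text{ everywhere},\qquad\|q-\bar u\|_{C^2(K)}\le C\rho^2.\tag{7}$$

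The map $\bar x$ is $O(1/\rho)$-Lipschitz. Bernstein approximation on a cube containing $K$ therefore gives an $L$-valued polynomial $\hat x$ of degree $O(\rho^{-6})$ with $|\hat x-\bar x|\le\rho^2$ on $K$.

**Step 3: restoring feasibility and convexity.** Fix $t^\circ\in K$. Choose a constant $\kappa>0$ so small that, for all $t\in K$, the point $\kappa J\Pi(t-t^\circ)$ lies within half the radius of the ball about $0$ in $X$. Define

$$\begin{aligned}
\tilde u_i&=(1-\rho)q_i+\tfrac12\rho\kappa\,|\Pi(t-t^\circ)|^2,\\
\tilde x&=(1-\rho)\big(\hat x+J(\mathcal Dq-\hat x^E)\big)+\rho\kappa\,J\Pi(t-t^\circ),\\
\tilde p_i&=\langle t_i,\tilde x_i\rangle-\tilde u_i.
\end{aligned}$$

Then $\tilde x^E=\mathcal D\tilde u$, and $\tilde x$ is a polynomial of degree at most $1/\varepsilon$.

By (6) and (7), we can write $\tilde x=(1-\rho)\bar x+\rho w$ on $K$, where $w\in L$ and $w=\kappa J\Pi(t-t^\circ)+O(\rho)$. Both $\bar x$ and $w$ lie in $X$, so $\tilde x(t)$ is the mean of a feasible lottery.

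Let $Z_i=\{e\in E_i:\Pi e=0\}$. For $e\in Z_i$, (7) gives $\partial_eq_i=\langle e,\mathcal Dq\rangle=0$ identically. So $Z_i$ lies in the kernel of the Hessian of $q_i$ in $t_i$. On the orthogonal complement of $Z_i$ in $E_i$, we have $|e|\le C|\Pi e|$. Together with (6) and (7), this gives $\partial_e^2q_i\ge-C\rho^2|\Pi e|^2$ on $K$ for all $e\in E_i$. Hence

$$\partial_e^2\tilde u_i\ge(\kappa\rho-C\rho^2)|\Pi e|^2\ge0.$$

Thus $\tilde u_i$ is convex in $t_i$, and its gradient is the projection of $\tilde x_i$ onto $E_i$. It follows that $(\tilde x,\tilde p)$ satisfies every DSIC constraint.

Also, $\tilde x$ and $\tilde u$ are within $C\rho$ of $\mathbf E\,x(t^\rho)$ and $\mathbf E\,u(t^\rho)$. Since $|t^\rho-t|\le C\rho$, the payments $\tilde p$ are within $C\rho$ of $\mathbf E\,p(t^\rho)$.

**Step 4: individual rationality and nonnegative payments.** Undo the shift by $x^\circ$. We now have $\tilde u_i\ge-C\rho$ and $\tilde p_i\ge-C\rho$ on $K$. Fix $t_{-i}$, and let

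$$a=\min_{t_i}\tilde u_i,\qquad b=-\min_{t_i}\tilde p_i.$$

The type attaining $a$ could make the cheapest report, and values are nonnegative. So $a\ge b$. We also have $a\ge-C\rho$ and $b\le C\rho$.

Add to agent $i$'s payment the point of $[b,a]$ nearest to zero. This amount has absolute value at most $C\rho$ and depends only on $t_{-i}$. The mechanism remains DSIC, and it is now IR with nonnegative payments. ∎
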